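\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\A}{\mathcal{A}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\title{Reassignments in Dynamic Rank-Maximal Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study rank-maximal matchings of applicants to posts when applicants arrive and posts close over time. A single such update can force almost everybody to move. We ask how often this can happen over a whole sequence of updates, if there are $n$ vertices and all ranks are at most $r$.

If the sequence is known in advance, the answer does not depend on $n$: the matchings can be chosen so that every applicant and every post receives a new partner at most $2^r-1$ times. This number is exact. With ties, some sequences force it on all but $O(2^r)$ of the vertices, and strict lists force about half of it.

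If the sequence is not known, then for $n\ge 2^{r+1}$, making the fewest changes at each update costs $O(2^rn\log^2(n/2^r))$ changes in total. For lists with ties and $n/2^r$ above a constant, this is tight if an adversary picks the current rank-maximal matching before each update. In the same range, even without this adversary, every randomized online algorithm needs $\Omega(2^rn\log(n/2^r))$ changes.
\end{abstract}

\section{Introduction}
We study the allocation of posts to applicants who rank them. An instance is a bipartite graph $G=(\A\cup\p,E)$ with applicants $\A$ and posts $\p$, in which every edge has a rank between $1$ and $r$. Preference lists may have ties, and they may have gaps, that is, unused ranks. A matching is {\em rank-maximal} if its numbers of edges of ranks $1,2,\ldots,r$ form the lexicographically largest possible vector. Irving et al.~\cite{IKMMP06} compute such a matching in $r$ stages, one for each rank.

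Nimbhorkar and Rameshwar~\cite{NR17} show how to restore rank-maximality in $O(r(m+n))$ time after a vertex or an edge is added or deleted, in a graph with $n$ vertices and $m$ edges. They make two observations along the way. One update can change $\Omega(n)$ edges of the matching, and in applications $r$ tends to be small, because lists are short. The first observation matters to the applicants, since every changed edge is a person who has to move. We ask whether the second one offers any protection. {\em As applicants keep arriving, how many times must the same applicant be moved, as a function of the number of ranks?}

The updates have to be restricted for this question to have an interesting answer. Take a long path of rank~$1$ edges that begins and ends with a post. Add an applicant who wants only the first post, delete him, do the same at the last post, and repeat. Every addition reverses the matching on the whole path. The same happens if a path grows at both ends by additions of applicants and posts, or of edges~\cite{BHR19}. We therefore consider {\em monotone} sequences, in which each update adds an applicant or deletes a post. The two sides of the graph play the same role, so our results also hold with applicants and posts interchanged.

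{\bf Related work: }Ghosal, Kunysz and Paluch~\cite{GKP17} handle the arrival of a vertex in $O(\min(rn,n^2)+m)$ time, and their algorithm makes the fewest changes possible for that arrival. The total number of changes over a sequence is called the {\em recourse}. For $r\ge2$ we know of no earlier bound on it below the trivial $O(n^2)$, even when the sequence is known in advance. Bounds on recourse are known for approximately popular matchings~\cite{BHHKW15}.

The case $r=1$ with arriving applicants is online bipartite matching with replacements. There, advance knowledge of the sequence makes all reassignments unnecessary. Without it, Grove et al.~\cite{GKKV95} prove a lower bound of $\Omega(n\log n)$. Bosek et al.~\cite{BLSZ14} give an upper bound of $O(n^{3/2})$, and Bernstein, Holm and Rotenberg~\cite{BHR19} prove that shortest augmenting paths give $O(n\log^2n)$. Buchbinder et al.~\cite{BGHKS24} extend this to an unweighted matroid setting. Balig\'acs et al.~\cite{BBPSZ26} show that $O(n\log^2n)$ is tight in the {\em malicious} setting, where an adversary picks the current maximum matching before each arrival.

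\subsection{Our Contribution}
Let $G_0,\ldots,G_T$ be a monotone sequence, where $G_0$ has no applicants, and let $n$ be the number of vertices that ever appear. A {\em schedule} is a sequence $M_0,\ldots,M_T$ in which $M_t$ is a rank-maximal matching of $G_t$. A vertex is {\em assigned} at time $t$ if it lies on an edge of $M_t\setminus M_{t-1}$. Thus receiving a first partner also counts. The {\em recourse} of the schedule is $\sum_t|M_t\setminus M_{t-1}|$. In all statements, ranks are at most $r$. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] Every monotone sequence has a schedule in which each vertex is assigned at most $2^r-1$ times. Given the whole sequence, such a schedule can be found in polynomial time.
\item[(b)] For all $r$ and $n$, there is a sequence of applicant additions, with ties and gaps allowed, such that every schedule assigns all but at most $3\cdot2^r$ vertices at least $2^r-1$ times.
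\item[(c)] Let $r\ge2$ and allow neither ties nor gaps. Some sequence of applicant additions forces $2^r-1$ assignments of one post. For every $n$, some such sequence forces $2^{r-1}-1$ assignments of all but $O(2^r)$ vertices.
\end{itemize}
\end{theorem}

So with three ranks, seven assignments per person always suffice and six do not, however large the instance is. In the worst case the best schedule has recourse $\Theta(n\min(2^r,n))$. For the lower bound, apply (b) with the largest $r'\le r$ such that $6\cdot2^{r'}\le n$. In particular, $\log n$ ranks are already enough to force quadratic recourse. For applicant additions, the bound of $2^r-1$ assignments per applicant also holds when posts have capacities or matroid constraints (Theorem~\ref{thm:matroid}).

Next we consider updates that are not known in advance. Define the {\em sensitivity} of update $t$ as
\[
\sigma_t=\max_M\min_{M'}|M'\setminus M|,
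\]
where $M$ and $M'$ range over the rank-maximal matchings of $G_{t-1}$ and $G_t$ respectively. The sum $\sum_t\sigma_t$ is the optimal recourse in the malicious setting. It also bounds the recourse of every algorithm that makes the fewest changes at each update, such as that of~\cite{GKP17} for arrivals.

\begin{theorem}\label{thm:sens}
If $n\ge2^{r+1}$, every monotone sequence satisfies
\[
\sum_t\sigma_t=O\big(2^rn\log^2(n/2^r)\big).
\]
There is a constant $C$ such that, whenever $n\ge C2^r$, some sequence of applicant additions, with ties and gaps allowed, attains this bound up to an absolute constant factor.
\end{theorem}

\begin{theorem}\label{thm:online}
Let $n\ge64\cdot2^r$. Every randomized online algorithm that maintains a rank-maximal matching has expected recourse $\Omega(2^rn\log(n/2^r))$ on some fixed sequence of applicant additions, with ties and gaps allowed.
\end{theorem}

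For $r=1$ these are the bounds of \cite{BHR19,BBPSZ26,GKKV95}, and our proofs of Theorems~\ref{thm:sens} and~\ref{thm:online} build on those papers. What is new is the dependence on $r$. We do not close the logarithmic gap between the two theorems for ordinary online algorithms.

To prove Theorem~\ref{thm:main}(a), we construct one stable marriage instance with lists of length at most $2^r-1$. A single run of deferred acceptance on it passes through a rank-maximal matching of every $G_t$. All three lower bounds use a gadget that makes the $r$ ranks count in binary.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:preproc} constructs the stable marriage instance, and Section~\ref{sec:algo} derives the schedule from it. Section~\ref{sec:online} proves the upper bound of Theorem~\ref{thm:sens}. Section~\ref{sec:lower} describes the gadget and proves Theorem~\ref{thm:main}(b) and (c). Section~\ref{sec:disc} has concluding remarks. The remaining two lower bounds are proved in the Appendix.

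\section{Preliminaries}\label{sec:prelim}
We write $M(v)$ for the partner of $v$ in a matching $M$, and extend this notation to sets. Logarithms are to base $2$.

\begin{definition}[Monotone sequence]
Instances $G_0,\ldots,G_T$ form a monotone sequence if $G_0$ has no applicants and each $G_t$ arises from $G_{t-1}$ either by adding a new applicant with his ranked edges, or by deleting a post with its edges. The rank of an edge never changes.
\end{definition}

Note that $T\le n$. An initial set of applicants can be modelled by adding them one at a time.

\paragraph{Ranks as weights:}
Throughout the paper,
\[
W=2^r-1,\qquad\text{and}\qquad w(e)=2^{r+1-i}-1\ \text{ for an edge $e$ of rank $i$.}
\]
Thus weights are integers between $1$ and $W$. We write $\opt(G)$ for the maximum weight of a matching of $G$. Any two distinct weights have ratio more than $2$, so the following result of B\'erczi, Kir\'aly, Yamaguchi and Yokoi applies.

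\begin{lemma}[{\cite[Theorems 2.1 and 2.2]{BKYY22}}]\label{lem:weights}
Suppose that each rank is given a positive weight that is more than twice the weight of the next rank. Then a matching is rank-maximal if and only if it has maximum weight. The same holds for the common independent sets of two matroids.
\end{lemma}

From now on we use ``rank-maximal'' and ``of maximum weight'' interchangeably.

\paragraph{Two classical theorems:}
Proofs of both parts of the next lemma can be found in~\cite{Sch03}.

\begin{lemma}\label{lem:classical}
Let $H$ be a bipartite graph.
\begin{itemize}
\item[(a)] (Egerv\'ary) Let $c$ be non-negative integer edge weights. There are non-negative integers $y_v$ such that $y_a+y_p\ge c(a,p)$ for all edges and $\sum_vy_v$ is the maximum $c$-weight of a matching.
\item[(b)] (Mendelsohn and Dulmage) If one matching covers a set of applicants and another covers a set of posts, then some matching covers both sets.
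\end{itemize}
\end{lemma}

\paragraph{The unfolded graph:}
The following construction is due to Kao et al.~\cite{KLST01}. It was used for dynamic approximate matching in~\cite{BDL21}.

\begin{definition}[Unfolded graph]
The unweighted graph $\widehat G$ has copies $v^1,\ldots,v^W$ of each vertex $v$ of $G$. For each edge $(a,p)$ of $G$, it has the $w(a,p)$ edges $(a^i,p^j)$ with $i,j\ge1$ and $i+j=w(a,p)+1$.
\end{definition}

A matching $M$ of $G$ unfolds to a matching of $\widehat G$ with $w(M)$ edges. Hence a maximum matching of $\widehat G$ has at least $\opt(G)$ edges.

\section{Preprocessing and overview}\label{sec:preproc}
\subsection{Preprocessing}
We first show that, without ranks, one fixed matching serves the whole sequence.

\begin{lemma}\label{lem:stair}
Let $H$ be a bipartite graph. Give each applicant $a$ a time $\tin(a)$ and each post $p$ a time $\tout(p)$, both in $\{0,\ldots,T+1\}$, such that $\tin(a)<\tout(p)$ for all edges $(a,p)$. For $0\le t\le T$, let $H_t$ consist of the edges with $\tin(a)\le t<\tout(p)$. Then $H$ has a matching $N$ whose restriction $N_t$ to $H_t$ is a maximum matching of $H_t$ for every $t$. It can be found by one maximum-weight matching computation.
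\end{lemma}
\begin{proof}
Let $c(a,p)=\tout(p)-\tin(a)$, which is the number of graphs $H_t$ containing the edge. Let $N$ be a matching of maximum $c$-weight, and take $y$ from Lemma~\ref{lem:classical}(a). Define
\[
C_t=\{a:\tin(a)\le t<\tin(a)+y_a\}\cup\{p:\tout(p)-y_p\le t<\tout(p)\}.
\]
If an edge $(a,p)$ of $H_t$ had no end in $C_t$, then $\tin(a)+y_a\le t<\tout(p)-y_p$, and so $y_a+y_p<c(a,p)$. Hence $C_t$ is a vertex cover of $H_t$, and $|N_t|\le|C_t|$. A vertex $v$ lies in at most $y_v$ of the covers. Therefore
\[
\sum_t|C_t|\le\sum_vy_v=c(N)=\sum_t|N_t|.
\]
So $|N_t|=|C_t|$ for every $t$, and each $N_t$ is maximum.
\qed\end{proof}

Apply the lemma to the union of $\widehat G_0,\ldots,\widehat G_T$. Each copy of a vertex gets the time at which that vertex is added or deleted, and posts that are never deleted get time $T+1$. We obtain a matching $N$ whose restriction $N_t$ to $\widehat G_t$ satisfies
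\begin{equation}\label{eq:N}
|N_t|\ge\opt(G_t)\qquad\text{for all }t.
\end{equation}
We call an edge $(a^i,p^j)\in N$ an {\em offer} from $a$ to $p$, with {\em applicant level} $i$ and {\em post level} $j$. As $N$ is a matching, the offers of an applicant have distinct applicant levels, and the offers to a post have distinct post levels. In particular, each vertex takes part in at most $W$ offers.

\subsection{An overview of the algorithm}
Think of an offer as a way to divide the weight of an edge between its two ends. Each vertex prefers the offers that give it a higher level. We run the deferred acceptance procedure of Gale and Shapley~\cite{GS62} with these preferences, and resume it after each update. This resembles the auction with fixed increments of Demange, Gale and Sotomayor~\cite{DGS86}, whose outcome is in general only approximately optimal. Allowing only the offers in $N$ makes the outcome exactly optimal.

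The number $2^r$ can be traced to Lemma~2 of~\cite{NR17}. By that lemma, an arrival raises the number of matched edges of rank at most $i$ by $0$ or $1$, for each $i$. Read as a binary number, these $r$ bits are the increase in $\opt$.

\section{The Algorithm}\label{sec:algo}
\subsection{Construction of the schedule}
{\bf Description of the algorithm: }Each offer is {\em untried}, {\em held} or {\em rejected}. Algorithm~\ref{algo:da} keeps at most one held offer at each vertex, so the held offers define a matching.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE Mark all offers untried.
\FOR{$t=1$ to $T$}
\STATE If update $t$ deletes a post, reject all offers to that post.
\WHILE{some applicant $a$ of $G_t$ has an untried offer and no held offer}
\STATE Mark as held the untried offer of $a$ with the highest applicant level.
\STATE If its post now has two held offers, reject the one with the lower post level.
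\ENDWHILE
\STATE Let $M_t$ consist of the pairs $(a,p)$ joined by a held offer.
\ENDFOR
\end{algorithmic}
\caption{A schedule from the set of offers $N$}\label{algo:da}
\end{algorithm}

\noindent{\bf Analysis of the algorithm: }Correctness follows by counting the offers.

\begin{lemma}\label{lem:da}
For every $t$, the matching $M_t$ is rank-maximal in $G_t$.
\end{lemma}
\begin{proof}
Consider the offers in $N_t$ at the end of iteration $t$.

If an offer is untried, then its applicant has a held offer, since the while loop has ended. That offer has a higher applicant level, since offers are tried in decreasing order.

If an offer in $N_t$ is rejected, then its post has not been deleted, so it was rejected in favour of an offer of higher post level. Until it is deleted, a post gives up a held offer only for a higher one. So the post still has a held offer of higher post level.

Charge each untried offer to the held offer of its applicant, each rejected offer to the held offer of its post, and each held offer to itself. Levels at a vertex are distinct. Hence a held offer $(a^i,p^j)$ is charged at most
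\[
(i-1)+(j-1)+1=w(a,p)
\]
times. With (\ref{eq:N}), this gives $w(M_t)\ge|N_t|\ge\opt(G_t)$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:da}, the algorithm outputs a schedule. If $v$ is assigned at time $t$, then one of its offers becomes held during iteration $t$. An offer becomes held at most once, and $v$ takes part in at most $W$ offers.

If $W<n$, the unfolded graph has fewer than $n^2$ vertices, so the construction takes polynomial time. If $W\ge n$, then $T\le W$ and any schedule will do.
\qed\end{proof}

\subsection{Capacities and quotas}
Suppose that a matroid is given on the set of all edges. An {\em allocation} is an independent set with at most one edge at each applicant. This model includes posts with capacities~\cite{Pal13} and posts with upper quotas on a laminar family of classes of applicants~\cite{NNP19}. We use the matroid version of deferred acceptance, which is due to Fleiner~\cite{Fle03}.

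\begin{theorem}\label{thm:matroid}
For every sequence of applicant additions, rank-maximal allocations can be chosen so that each applicant is assigned at most $2^r-1$ times.
\end{theorem}
\begin{proof}
Call a set of unfolded edges {\em independent} if, for each $j$, its members of post level $j$ come from an independent set of original edges. This defines a direct sum of matroids. Call an independent set {\em valid} if it has at most one edge at each applicant copy. An allocation $M$ unfolds to a valid set of size $w(M)$.

The sets of applicant copies that can be covered by valid sets form a matroid, by Rado's theorem (see~\cite{Sch03}). In this matroid, choose nested bases of the sets of copies present at times $0,\ldots,T$. Let $N$ be a valid set that covers exactly the last basis. Then each restriction $N_t$ is a largest valid set at time $t$. So $|N_t|$ is at least the maximum weight of an allocation in $G_t$.

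Run Algorithm~\ref{algo:da} with a different rejection rule: if the edges of the held offers contain a circuit, reject an offer of least post level in that circuit. The circuit is unique, so this restores independence.

Let $S_j$ be the span of the edges of the held offers of post level at least $j$. A rejected edge is spanned by the rest of its circuit. Hence $S_j$ never shrinks, and it contains the edges of all held or rejected offers of post level $j$. These edges are distinct and independent. So their number is at most the number of held offers of post level at least $j$.

Summing over $j$, the number of held or rejected offers is at most the sum of the post levels of the held offers. The untried offers are charged as in Lemma~\ref{lem:da}. Therefore
\[
|N_t|\le\sum_{(a^i,p^j)\text{ held}}\big(j+(i-1)\big)=w(M_t),
\]
and $M_t$ is rank-maximal by Lemma~\ref{lem:weights}. As before, each applicant has at most $W$ offers, and each becomes held at most once.
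\qed\end{proof}

\section{Updates that are not known in advance}\label{sec:online}
We prove the upper bound of Theorem~\ref{thm:sens}. As in \cite{BHR19,BGHKS24}, short alternating paths come from an expansion property. We obtain this property by slightly overweighting the applicants in the dual of the weighted matching problem.

Fix an integer $k$ with $1\le k\le n$, and let $h(k)=k\log(4n/k)$. Given non-negative integer {\em prices} $\pi_p$ on the posts of an instance $G$, define
\[
u_a=\max\Big(0,\max_{(a,p)\in E}\big(w(a,p)-\pi_p\big)\Big),
\qquad
\Phi(\pi)=\Big(1+\frac1k\Big)\sum_au_a+\sum_p\pi_p .
\]
Let $\Phi^*(G)$ be the minimum of $\Phi$ over all such prices. Every edge satisfies $w(a,p)\le u_a+\pi_p$, so $\Phi^*(G)\ge\opt(G)$.

\begin{lemma}\label{lem:free}
Let $G$ have at most $n$ vertices, and let $\pi$ minimize $\Phi$. For every matching $M$ and post $p$, there is a matching $M'$ that leaves $p$ unmatched and satisfies $w(M')\ge w(M)-\pi_p$ and $|M'\setminus M|\le h(k)-1$.
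\end{lemma}
\begin{proof}
For an applicant $a$ with $u_a>0$, let $D(a)$ be the set of his neighbours $q$ with $w(a,q)-\pi_q=u_a$. For a set $S$ of such applicants, let $D(S)=\bigcup_{a\in S}D(a)$. Raise the prices in $D(S)$ by $1$. By integrality, this lowers $u_a$ by $1$ for each $a\in S$, and it raises no $u_a$. Since $\pi$ is a minimizer,
\begin{equation}\label{eq:expand}
|D(S)|\ge(1+1/k)|S|.
\end{equation}

Call a post $q$ {\em open} if it is unmatched in $M$ or $u_{M(q)}=0$. Let $R_1=\{p\}$. As long as $R_j$ has no open post, let $R_{j+1}=R_j\cup D(M(R_j))$. By (\ref{eq:expand}), $|R_{j+1}|\ge(1+1/k)|R_j|$. So the size grows by at least one in each step, and at least doubles in $k$ steps. Thus $|R_{(i+1)k}|\ge2^ik$ whenever this set is defined. For $i=\lfloor\log(n/k)\rfloor+1$ this would exceed $n$, and $(i+1)k\le h(k)$.

Hence, for some $j\le h(k)$, there are distinct posts $p=q_1,\ldots,q_j$ such that $q_j$ is open and $q_{i+1}\in D(M(q_i))$ for $i<j$. Remove the edge of $M$ at $q_j$, if there is one. This loses weight at most $\pi_{q_j}$. Then move $b_i=M(q_i)$ to $q_{i+1}$ for each $i<j$. We have
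\[
w(b_i,q_{i+1})=u_{b_i}+\pi_{q_{i+1}}\qquad\text{and}\qquad w(b_i,q_i)\le u_{b_i}+\pi_{q_i},
\]
so this move gains at least $\pi_{q_{i+1}}-\pi_{q_i}$. The total change is at least $-\pi_p$, and there are $j-1$ new edges.
\qed\end{proof}

\begin{lemma}\label{lem:count}
In a monotone sequence, at most $nW/k$ updates have $\sigma_t>h(k)$.
\end{lemma}
\begin{proof}
Let $\pi$ minimize $\Phi$ for $G_{t-1}$. We define an integer $\theta_t$ with two properties:
\begin{enumerate}
\item[(i)] $\Phi^*(G_t)\le\Phi^*(G_{t-1})+\theta_t+W/k$.
\item[(ii)] For each matching $M$ of $G_{t-1}$, some matching $M'$ of $G_t$ has $w(M')\ge w(M)+\theta_t$ and $|M'\setminus M|\le h(k)$.
\end{enumerate}
\begin{description}
\item[Case 1: An applicant $a$ is added.] Let $\theta_t=u_a$, computed at the prices $\pi$. Using $\pi$ in $G_t$ gives (i), because $u_a\le W$. For (ii), take $M'=M$ if $u_a=0$. Otherwise choose $p$ with $w(a,p)-\pi_p=u_a$, free it by Lemma~\ref{lem:free}, and add the edge $(a,p)$.
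\item[Case 2: A post $p$ is deleted.] Let $\theta_t=-\pi_p$. Keeping the other prices gives (i), because no $u_a$ increases. Lemma~\ref{lem:free} gives (ii).
\end{description}
By (ii), $\opt(G_t)-\opt(G_{t-1})\ge\theta_t$. If equality holds, then (ii) turns every rank-maximal $M$ into a rank-maximal $M'$, and so $\sigma_t\le h(k)$. Thus the difference is at least $\theta_t+1$ whenever $\sigma_t>h(k)$. Let $x$ be the number of such updates. Since $\Phi^*(G_0)=\opt(G_0)=0$,
\[
x+\sum_t\theta_t\le\opt(G_T)\le\Phi^*(G_T)\le\sum_t\theta_t+TW/k .
\]
The lemma follows, as $T\le n$.
\qed\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:sens}]
Let $\lambda=\log(4n/W)$ and $I=\lfloor\log(n/W)\rfloor$. Put $k_i=2^iW$ for $0\le i\le I$, so that $h(k_i)\le k_i\lambda$. Updates with $\sigma_t\le k_0\lambda$ contribute at most $nW\lambda$ to the sum. For each $i<I$, Lemma~\ref{lem:count} shows that updates with $k_i\lambda<\sigma_t\le2k_i\lambda$ contribute at most $2nW\lambda$. There are no other updates, because $k_I\lambda\ge2k_I>n$. Hence
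\[
\sum_t\sigma_t\le(2I+1)nW\lambda\le2nW\log^2(4n/W).
\]
For $n\ge2^{r+1}$ this is the claimed bound.
\qed\end{proof}

\section{Lower bounds}\label{sec:lower}
In all the lower bounds, every post is present from the start and is never deleted. We pad with isolated posts to get exactly $n$ vertices.

\subsection{Counters}
Although edges have only $r$ different weights, the competition for a post can rise through all the values $1,2,\ldots,2^r-1$.

\begin{definition}[Counter]
A $k$-counter at a post $q$ consists of some private posts and a sequence of $2^k-1$ applicants, who are adjacent only to $q$ and to the private posts. It is in {\em state} $s$ when its first $s$ applicants have been added. We require that the graph $C_s$ on these $s$ applicants, the private posts and $q$ satisfies
\[
\opt(C_s)-\opt(C_s-q)=s\qquad\text{for }0\le s\le2^k-1 .
\]
\end{definition}

A counter meets the rest of the graph only in $q$. In state $s$ it contributes the constant $\opt(C_s-q)$, and a further $s$ if $q$ is left to it. So it acts as a {\em bid} of $s$ for $q$. Suppose that counters are attached to distinct posts of a graph $B$. Define the {\em score} of a matching of $B$ as its weight plus the bids for the posts that it leaves unmatched. Then the restrictions to $B$ of the rank-maximal matchings are exactly the matchings of maximum score. To {\em raise} a post means to add the next applicant of its counter.

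\begin{lemma}\label{lem:counter}
For $1\le k\le r$ there is a $k$-counter with $2^{k-1}-1$ private posts and without ties. In particular, an $r$-counter adds $(3W-1)/2$ vertices.
\end{lemma}
\begin{proof}
For $k=1$, take one applicant with an edge of weight $1$ to $q$. For $k>1$, let $x=2^{k-1}-1$ and take a new private post $q'$. The applicants arrive in three groups:
\begin{enumerate}
\item a $(k-1)$-counter at $q$;
\item an applicant $b$ with $w(b,q)=2x+1$ and $w(b,q')=x$, which are the weights of ranks $r+1-k$ and $r+2-k$;
\item a $(k-1)$-counter at $q'$.
\end{enumerate}
States $0,\ldots,x$ are correct by induction. In state $x+1+z$, where $0\le z\le x$, the two smaller counters bid $x$ for $q$ and $z$ for $q'$. Applicant $b$ can take $q$, take $q'$, or stay unmatched. So, up to a common constant, the optimum with $q$ is
\[
\max(2x+1+z,\ 2x,\ x+z)=2x+1+z,
\]
and the optimum without $q$ is $\max(x,z)=x$. The difference is $x+1+z$. The numbers of applicants and posts follow by induction.
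\qed\end{proof}

\subsection{Repeating an instance without ranks}
Counters let us pose a hard instance with a single rank $W$ times on the same vertices. Let $B$ be a graph in which all edges have rank $1$, and let $Q$ be a set of its posts, called {\em terminals}. Attach an $r$-counter to each terminal. First add all applicants of $B$. Then run {\em rounds} $s=1,\ldots,W$. In round $s$ each terminal is raised from $s-1$ to $s$, in an order of our choice.

For $X\subseteq Q$, call a matching of $B$ {\em $X$-feasible} if it covers all applicants of $B$ and no post of $X$. The next lemma says that raised terminals behave as if they were deleted until the round ends.

\begin{lemma}\label{lem:round}
Let $X$ be the set of terminals raised so far in the current round, and suppose that an $X$-feasible matching exists.
\begin{itemize}
\item[(a)] The restriction to $B$ of every rank-maximal matching is $X$-feasible.
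\item[(b)] Every $X$-feasible matching that covers all non-terminal posts of $B$ extends to a rank-maximal matching.
\end{itemize}
\end{lemma}
\begin{proof}
Let a matching $M$ of $B$ cover $\nu(M)$ non-terminal posts and leave $\xi(M)$ posts of $X$ unmatched. It leaves $|Q|-|M|+\nu(M)$ terminals unmatched. So its score in round $s$ is
\[
(W-s+1)\,|M|+(s-1)\big(|Q|+\nu(M)\big)+\xi(M).
\]
Apply Lemma~\ref{lem:classical}(b) in $B-X$ to an $X$-feasible matching and a maximum matching of $B-Q$. The result maximizes $|M|$, $\nu(M)$ and $\xi(M)$ at the same time. The coefficients of $|M|$ and $\xi(M)$ are positive, so every matching of maximum score maximizes both. This proves (a). A matching as in (b) maximizes all three quantities.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Assume $n>3\cdot2^r$, as otherwise there is nothing to prove. Let $B$ be the path $p_0,a_1,p_1,\ldots,a_\ell,p_\ell$ with terminals $p_0$ and $p_\ell$. Raise $p_0$ first in odd rounds, and $p_\ell$ first in even rounds.

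Consider the moment after the first raise of a round. By Lemma~\ref{lem:round}(a), every $a_i$ is matched to $p_i$ if the round is odd, and to $p_{i-1}$ if it is even. So each of the $2\ell-1$ inner vertices of the path is assigned at least $W$ times. The construction has $2\ell+3W$ vertices. With $\ell=\lfloor(n-3W)/2\rfloor$, all but at most $3W+2$ of the $n$ vertices are inner vertices of the path.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(c)]
We first avoid ties, and then remove gaps.

For the first claim, attach two $r$-counters to one post, and let them take turns at being raised first in a round. After the first raise of each round, the post must be matched into the counter with the higher bid. So it is assigned at least $W$ times.

For the second claim, take the path above with $\ell$ even. Give the edges at $p_i$ rank $1$ if $i$ is odd, and rank $2$ if $i$ is even. Rank $2$ has weight $W'=2^{r-1}-1$. Attach $(r-1)$-counters to the two ends, and run $W'$ rounds as before.

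The weight of a path edge now depends only on its post. So the score is a constant minus a loss for each unmatched post, namely its weight minus its bid. After the first raise of round $s$, the raised end has loss $W'-s\ge0$, and every other post has a strictly larger loss. Some post must be unmatched. Hence exactly the raised end is unmatched, and each inner vertex is assigned at least $W'$ times. For the largest even $\ell$ that fits, there are $O(2^r)$ other vertices.

To remove gaps, add posts $f_1,\ldots,f_r$. Begin the sequence with $r$ new applicants, of whom the $i$th lists only $f_i$, at rank $1$. Fill each gap at rank $i$ in any other list with $f_i$. The matched edges at the new posts weigh at most $rW$ in total, and the new applicants achieve this on their own. So every rank-maximal matching restricts to a rank-maximal matching of the original instance, and both claims still hold.
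\qed\end{proof}

\section{Discussion}\label{sec:disc}
Along a monotone sequence, the number of ranks controls how often a rank-maximal matching has to change, and the dependence is exponential. Our upper bounds use only that the weights are integers between $1$ and $W$. So they hold for maximum-weight bipartite matchings with any such weights. In particular, $W$ assignments per vertex suffice when the sequence is known.

No bound of this kind holds for {\em fair} matchings~\cite{HKMM16}. For $r=2$, these are the maximum matchings with the fewest edges of rank $2$. Take a path with $\Theta(n)$ edges of rank $1$ and a post at each end. Extend it by adding applicants, each of whom ranks a current end post first and an unused post second. A maximum matching misses exactly one post of the extended path. The added applicants who get their first choice are those between this post and the original path. So the fair matching misses the tip of the longer extension. Two arrivals make the other extension longer and reverse the whole original path. Hence the recourse is $\Omega(n^2)$ with only two ranks.

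We leave two questions open. For strict lists, the number of assignments that can be forced on almost all vertices lies between $2^{r-1}-1$ and $2^r-1$, and we do not know its value. It would also be interesting to know how the recourse depends on $r$ when applicants arrive in random order.

\begin{thebibliography}{99}
\bibitem{BBPSZ26} J.~Balig\'acs, B.~Bosek, P.~Putra, M.~Soko{\l}owski, and A.~Zych-Pawlewicz. A tight lower bound for malicious online bipartite matching with limited recourse budget. arXiv:2608.22524, 2026.
\bibitem{BKYY22} K.~B\'erczi, T.~Kir\'aly, Y.~Yamaguchi, and Y.~Yokoi. Approximation by lexicographically maximal solutions in matching and matroid intersection problems. {\em Theor. Comput. Sci.}, 2022. arXiv:2107.09897.
\bibitem{BDL21} A.~Bernstein, A.~Dudeja, and Z.~Langley. A framework for dynamic matching in weighted graphs. In {\em STOC}, 2021.
\bibitem{BHR19} A.~Bernstein, J.~Holm, and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. {\em J. ACM}, 66(5), 2019.
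\bibitem{BHHKW15} S.~Bhattacharya, M.~Hoefer, C.-C. Huang, T.~Kavitha, and L.~Wagner. Maintaining near-popular matchings. In {\em ICALP}, 2015.
\bibitem{BLSZ14} B.~Bosek, D.~Leniowski, P.~Sankowski, and A.~Zych. Online bipartite matching in offline time. In {\em FOCS}, 2014.
\bibitem{BGHKS24} N.~Buchbinder, A.~Gupta, D.~Hathcock, A.~R. Karlin, and S.~Sarkar. Maintaining matroid intersections online. In {\em SODA}, 2024.
\bibitem{DGS86} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions. {\em J. Political Economy}, 94(4), 1986.
\bibitem{Fle03} T.~Fleiner. A fixed-point approach to stable matchings and some applications. {\em Math. Oper. Res.}, 28(1), 2003.
\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. {\em Amer. Math. Monthly}, 69(1), 1962.
\bibitem{GKP17} P.~Ghosal, A.~Kunysz, and K.~Paluch. The dynamics of rank-maximal and popular matchings. arXiv:1703.10594, 2017.
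\bibitem{GKKV95} E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter. Online perfect matching and mobile computing. In {\em WADS}, 1995.
\bibitem{HKMM16} C.-C. Huang, T.~Kavitha, K.~Mehlhorn, and D.~Michail. Fair matchings and related problems. {\em Algorithmica}, 74(3), 2016.
\bibitem{IKMMP06} R.~W. Irving, T.~Kavitha, K.~Mehlhorn, D.~Michail, and K.~E. Paluch. Rank-maximal matchings. {\em ACM Trans. Algorithms}, 2(4), 2006.
\bibitem{KLST01} M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. {\em SIAM J. Comput.}, 31(1), 2001.
\bibitem{NNP19} M.~Nasre, P.~Nimbhorkar, and N.~Pulath. Classified rank-maximal matchings and popular matchings: algorithms and hardness. In {\em WG}, 2019.
\bibitem{NR17} P.~Nimbhorkar and Arvind Rameshwar~V. Dynamic rank-maximal matchings. arXiv:1704.00899, 2017.
\bibitem{Pal13} K.~Paluch. Capacitated rank-maximal matchings. In {\em CIAC}, 2013.
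\bibitem{Sch03} A.~Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\end{thebibliography}

\appendix
\section{Details of the lower bound on sensitivity}
We use the following graphs of Balig\'acs et al. Our argument adapts their reduction so that it can be repeated in each round.

\begin{lemma}[{\cite[Proposition 4]{BBPSZ26}}]\label{lem:girth}
There are constants $\alpha,\beta>0$ such that, for every integer $L\ge2$, some graph $\Gamma$ on $2^L$ vertices has the following form. It consists of a Hamiltonian cycle $Z$ and a matching of chords, partitioned into $F_1,\ldots,F_{L-1}$. For each $i$, $|F_i|\ge\alpha2^i$ and the graph $Z\cup F_1\cup\cdots\cup F_i$ has girth at least $\beta i2^{L-i}$.
\end{lemma}

\begin{proof}[of the lower bound in Theorem~\ref{thm:sens}]
Let $L=\lfloor\log(n/(6W))\rfloor$. Obtain $\Gamma^*$ from $\Gamma$ by replacing each edge with a path of $W$ edges. The applicants of $B$ are the vertices of $\Gamma^*$, its posts are the edges of $\Gamma^*$, and adjacency is incidence. For each edge $e$ of $\Gamma$, make one edge of its path a terminal, called the terminal of $e$.

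The graph $\Gamma$ has at most $\frac32 2^L$ edges. Each accounts for at most $2W$ vertices of $B$ and $\frac32W$ vertices of a counter. So there are at most $6W2^L\le n$ vertices.

In each round, raise the terminals of the chords in $F_{L-1}$, then those in $F_{L-2}$, and so on. Raise the terminals of $Z$ last. Consider the update $t$ that raises the terminal $e_0$ of a chord $d$. Let $X$ be the set of terminals raised earlier in the round. Let $\Gamma'$ be $\Gamma$ without the corresponding chords, and let $g$ be its girth. We claim that
\begin{equation}\label{eq:girth}
\sigma_t\ge W(g/2-2).
\end{equation}

{\em The matching before the update.} Let $Y$ be a breadth-first search tree of $\Gamma'$ that is rooted at an end of $d$ and contains $d$. An edge of $\Gamma'$ outside $Y$ closes a cycle of length at least $g$. So both its ends are at distance at least $g/2-1$ from the root in $\Gamma'$, and at least $g/2-2$ from either end of $d$.

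Choose one such edge $e^*$, which exists because $Z\subseteq\Gamma'$. Remove from $\Gamma^*$ the terminals of all edges outside $Y\cup\{e^*\}$. What remains is connected and has exactly one cycle. Orient this cycle cyclically, orient all other edges towards it, and match each vertex to its outgoing edge. This matching $M$ is $X$-feasible and covers all non-terminal posts. By Lemma~\ref{lem:round}(b), it extends to a rank-maximal matching of $G_{t-1}$.

{\em The matching after the update.} The same orientation argument, with $Z$ in place of $Y\cup\{e^*\}$, gives an $(X\cup\{e_0\})$-feasible matching. So, by Lemma~\ref{lem:round}(a), the restriction $M'$ to $B$ of any rank-maximal matching of $G_t$ is $(X\cup\{e_0\})$-feasible.

The post $e_0$ is covered by $M$ but not by $M'$, and both matchings cover all applicants of $B$. So $M\oplus M'$ contains a path from $e_0$ to a post that is covered only by $M'$. This post is the terminal of an edge $e$ of $\Gamma'$ outside $Y$. The applicants on the alternating path form a path in $\Gamma^*$ that avoids $X$ and leads from the subdivision of $d$ to that of $e$. There are therefore at least $W(g/2-2)$ of them, and each gets a new post. This proves (\ref{eq:girth}).

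For $d\in F_i$ we have $g\ge\beta i2^{L-i}$, and there are at most $2^{L-1}$ chords. So each round contributes at least
\[
W\Big(\sum_{i=1}^{L-1}\frac{\alpha\beta}{2}\,i\,2^L-2^L\Big)=W2^L\Big(\frac{\alpha\beta L(L-1)}{4}-1\Big)
\]
to $\sum_t\sigma_t$. Since $W2^L>n/12$, this is $\Omega(n\log^2(n/2^r))$ when $C$ is large enough. There are $W$ rounds.
\qed\end{proof}

\section{Details of the online lower bound}
In each round we join paths in pairs, following the idea of Grove et al.~\cite{GKKV95}. Every possible join is built into $B$ beforehand.

\begin{proof}[of Theorem~\ref{thm:online}]
Let $K=2^L$ be the largest power of two with $14K^2W\le n$. Then $L\ge1$ and $L=\Omega(\log(n/2^r))$. Let $\ell=\lfloor n/(6K)\rfloor$, so that $K\ell\ge n/12$.

The graph $B$ contains $K$ disjoint paths, each with $\ell$ applicants and $\ell+1$ posts. For each pair of end posts of different paths it also has a {\em connector}. This is an applicant adjacent to these two posts and to a terminal of his own. There are fewer than $2K^2$ connectors. With the counters, there are at most $3K\ell+7K^2W\le n$ vertices.

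Each round starts from the $K$ original paths and has $L$ stages. In a stage, the current paths are paired up, and the pairs are treated one after another. For each pair, choose an end of each path independently and uniformly at random, and raise the terminal of the connector between these ends. The two paths and this connector become one current path. After the last stage, raise all remaining terminals.

Throughout the stages an $X$-feasible matching exists: match the applicants of each current path within it, and match the other connectors to their terminals. By Lemma~\ref{lem:round}(a), the algorithm must then match all applicants of a current path within that path. Exactly one post of the path is not used by these applicants. We call it the {\em hole}. If the hole moves, every applicant between its old and new positions gets a new post.

Consider a join in stage $j$. Each of the two paths has at least $2^{j-1}\ell$ applicants. The random ends are independent of the algorithm's current matching. So with probability at least $1/4$, both paths have at least $2^{j-2}\ell$ applicants between the hole and the chosen end. After the raise, the connector occupies one of the chosen ends, so the hole of that path has moved there. The expected recourse of this update is thus at least $2^{j-4}\ell$.

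Stage $j$ has $K/2^j$ joins, and so costs at least $K\ell/16$ in expectation. Over $L$ stages and $W$ rounds, the expected recourse is at least $WLn/192$. The random sequence does not depend on the algorithm. Hence some fixed sequence gives at least this expected recourse.
\qed\end{proof}

\end{document}
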